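# Correlated Equilibria without a Mediator: RL in Markov Games with Game-Independent Private Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized algorithms for Markov correlated equilibria (CE) execute their output through a random seed that all players share. A player who reads this seed learns more than their own recommended action, and may gain by deviating. We ask whether private seeds, dealt without knowledge of the game, can remove this incentive, and at what cost in samples.

For independent linear Markov games with $m$ players and horizon $H$, we give seeds of $\widetilde O(H^2/\epsilon)$ bits and a decentralized algorithm whose sample complexity is $2^{\widetilde O(H^2/\epsilon)}$ times a polynomial in $m$ and the feature dimension. Our main result is that an exponential factor is necessary. With *any* seeds of up to about $m(\epsilon/H)^{10}$ private bits, every algorithm needs $2^{\Omega(H/\epsilon)}$ episodes, in tabular games where an ordinary Markov CE has polynomial cost. For $H=1$ the two exponents match up to a logarithmic factor. At inverse-polynomial accuracy the curse of multiagents returns, even with two actions per player.

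Finally, a construction from nilpotent groups shows that, for fixed accuracy, horizon and number of actions, seeds of length polynomial in $m$ can execute every Markov CE with no additional samples.

## 1 Introduction

Correlation is what makes equilibria learnable in games with many players. Approximate Nash equilibria need a number of samples exponential in the number of players (Rubinstein, 2016), a dependence known as the curse of multiagents. Correlated equilibria avoid it. Cui, Zhang and Du (2023) showed that Markov CE avoid it too, both in tabular games and in large state spaces with independent linear function approximation.

A CE presumes a mediator who tells each player their own action and nothing else. In the independent linear model this is a demanding role. The mediator must watch the state and evaluate every player's policy, so it needs every player's private features.

Cui et al. (2023, Section 4.3) replace the mediator by a shared seed, as did earlier decentralized algorithms. Their output is a mixture of product policies, and the players use the seed to select the same component. This yields the correct joint distribution, which is all that their theorems claim. It does not preserve incentives, because each player can now best respond to the selected component.

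The attraction of a seed is that it can be dealt by someone who knows nothing about the game. Such a dealer need not give everyone the same seed. This raises the following question:

> *Can game-independent private seeds replace the mediator without bringing back the curse of multiagents?*

With seeds of length $m^{1-\Omega(1)}$, we show that they can at constant accuracy and horizon, and that they cannot at inverse-polynomial accuracy.

### 1.1 Main Contributions and Technical Novelties

We call a policy a *seeded equilibrium* if no player gains by deviating after reading their whole seed. Table 1 summarizes our results.

**1. Short seeds for independent linear Markov games.** The dealer draws one random string and gives each player a prefix of random length. We show that a seeded equilibrium can then be learned by policy replay, with private features and no communication (Theorem 1).

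**2. An exponential lower bound for all short seeds.** No choice of short seeds avoids exponential dependence on $H/\epsilon$ (Theorem 2). This holds for centralized learners with unlimited computation and unlimited public randomness. The proof has two ingredients.

- **Short seeds cannot be tailored to the players' roles.** By matrix concentration, large random groups of players have nearly the same average conditional-expectation operator. This holds for all quantities at once, including those that the learner creates.
- **Prediction forces progress.** Players are paid to locate the current position on a hidden path, and a good prediction pushes the position forward. A tailored mediator can stall this process by revealing only a hash of the position. Short game-independent seeds cannot.

**3. Universal seeds of polynomial length.** The obvious seed that serves all games has length exponential in $m$. For fixed accuracy, horizon and number of actions, we reduce this to a polynomial by emulating arbitrary permutations inside a nilpotent group (Theorem 3).

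| Result | Private bits | Episodes | Equilibrium |
|---|---|---|---|
| Cui et al. (2023), tabular | $0$ | $\widetilde O(H^6S^2A^2\epsilon^{-2})$ | CE |
| Cui et al. (2023), linear | $0$ | $\widetilde O(m^4H^{10}d^4A\epsilon^{-4})$ | CE |
| From Rubinstein (2016) | $0$ | at least $2^{\Omega(m)}$ | seeded |
| **Theorem 1**, linear | $\widetilde O(H^2/\epsilon)$ | $\mathrm{poly}(m,d)\,2^{\widetilde O(H^2/\epsilon)}$ | seeded |
| **Theorem 2**, tabular | up to about $m(\epsilon/H)^{10}$ | at least $2^{\Omega(H/\epsilon)}$ | seeded |
| **Theorem 3** | $m^{C(A,H,\epsilon)}$ | same as for CE | seeded |

*Table 1: Here $S$ is the number of states, $A$ is the largest number of actions of a player, and $d$ is the feature dimension.*

### 1.2 Related Work

**Decentralized learning in Markov games.** Shared seeds are used by Jin et al. (2021), Daskalakis et al. (2023), Cui et al. (2023) and Wang et al. (2023). Dai et al. (2024) and Fan et al. (2024) sharpen the linear bounds for coarse correlated equilibria. Their guarantees do not cover deviations that depend on the seed. Foster et al. (2023) prove the hardness of independent no-regret learning, which is a different task.

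**Removing the mediator.** Aumann (1974) allows the correlation device to depend on the game. Forges (1990), Bárány (1992) and Dodis et al. (2000) replace it by communication among the players before play. We allow no such communication. Khorasgani et al. (2022) and Agarwal et al. (2022) study secure non-interactive simulation between two parties, and Theorem 3 is an approximate many-party simulation of this kind. We know of no earlier sample complexity bounds for game-independent private seeds.

**Swap regret.** The oracle in Theorem 1 and its telescoping analysis are due to Dagan et al. (2024) and Peng and Rubinstein (2024). Our addition is that their output can be executed from game-independent seeds. Their online lower bounds also inspired the depth-dependent rewards in Theorem 2.

**Comparison with Anagnostides et al. (2026).** That work proves hardness of CE with polynomial support in concave and polytope games, whose strategy spaces are very large. Our hard games have few actions, so ordinary CE is easy, and we do not restrict the support. Anagnostides and Zheng (2026) prove a many-player query lower bound for a different refinement, information-value-free CE.

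**Notation.** We write $[n]=\{1,\dots,n\}$, $\operatorname{avg}$ for a uniform average, and $\operatorname{proj}_{[a,b]}$ for clipping to $[a,b]$. The notation $\widetilde O$ hides logarithmic factors. In exponents and seed lengths it hides only $\log(2H\log A/\epsilon)$. Throughout, $m,A\ge2$ and $\epsilon,\delta\in(0,1]$.

## 2 Preliminaries

A Markov game has $m$ players, a finite state space $\mathcal S$, action sets $\mathcal A_i$ of size at most $A$, horizon $H$ and a fixed initial state $s_1$. At step $h$, the state and joint action determine the distributions of the rewards $r_{h,i}\in[0,1]$ and of the next state. The learner interacts with the game in episodes, without a simulator.

**Policies and values.** A Markov joint policy $\pi$ gives a distribution $\pi_h(\cdot\mid s)$ over joint actions. Player $i$'s expected reward from state $s$ at step $h$ onward is $V^\pi_{h,i}(s)$.

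**Markov CE.** A strategy modification $\psi_i$ replaces player $i$'s action $a$ by $\psi_{h,i}(s,a)$, giving a policy $\psi_i\diamond\pi$. Let
$$\mathrm{CEGap}_i(\pi)=\max_{\psi_i}V^{\psi_i\diamond\pi}_{1,i}(s_1)-V^\pi_{1,i}(s_1).$$
The policy is an $\epsilon$-approximate Markov CE if all these gaps are at most $\epsilon$.

**Independent linear function approximation.** Player $i$ knows a feature map $\phi_i:\mathcal S\times\mathcal A_i\to\mathbb R^d$ with $\|\phi_i\|\le1$. We use the well-specified, pointwise form of the model of Cui et al. (2023).

**Definition 1.** The game is *independent linear* for a set $\Pi^{\rm estimate}$ of Markov product policies if the following holds. For all $\pi\in\Pi^{\rm estimate}$, all $h$ and $i$, and all $V:\mathcal S\to[0,H-h]$, the function
$$Q^{\pi_{-i},V}_{h,i}(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{h,-i}(\cdot\mid s)}\big[r_{h,i}+V(s_{h+1})\big]$$
equals $\langle\phi_i(s,a_i),\theta\rangle$ for some $\theta$ with $\|\theta\|\le H\sqrt d$.

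Tabular games satisfy this for all product policies with $d=SA$.

## 3 Markov Games with Game-Independent Seeds

**Definition 2.** A *seed distribution of length $b$* is a finitely supported law of $(\omega_0,\omega_1,\dots,\omega_m)$ with $\omega_1,\dots,\omega_m\in\{0,1\}^b$. Player $i$ sees $z_i=(\omega_0,\omega_i)$. The public part $\omega_0$ may have any size.

The distribution may depend on $m,A,H$ and $\epsilon$, but it is fixed before the game is chosen. A fresh independent copy is drawn at every step.

A *seeded policy* $\sigma$ specifies distributions $\sigma_{h,i}(\cdot\mid s,z_i)$, from which the players draw independently. Against $\sigma_{-i}$, player $i$ faces an MDP with state $(s,z_i)$. Their best-response value therefore satisfies
$$V^\dagger_{h,i}(s)=\mathbb E_{z_i}\max_{a_i}\mathbb E\big[r_{h,i}+V^\dagger_{h+1,i}(s_{h+1})\,\big|\,s,z_i,a_i\big],\qquad V^\dagger_{H+1,i}=0.\tag{1}$$

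**Definition 3.** Let $\mathrm{SeedGap}_i(\sigma)=V^\dagger_{1,i}(s_1)-V^\sigma_{1,i}(s_1)$. The policy $\sigma$ is an *$\epsilon$-approximate seeded equilibrium* if all these gaps are at most $\epsilon$.

A player can draw their action and then modify it. Hence a seeded equilibrium induces a Markov CE of the same accuracy.

**Example 1 (Shared seed).** In matching pennies with rewards in $\{0,1\}$, the uniform distribution over the four joint actions is an exact CE. If a public seed selects the joint action, both seed gaps equal $1/2$.

More generally, when $H=1$ and $b=0$, a seeded equilibrium is a lottery over product policies whose average Nash gap is small in expectation. Finding such a product policy takes $2^{\Omega(m)}$ queries at a small constant accuracy (Rubinstein, 2016).

**Example 2 (Catalogue).** For every list of $T$ joint actions, the dealer independently picks one entry and tells each player their own component. This executes the uniform distribution on any such list with no leak, but the seed has $A^{mT}$ entries.

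## 4 Algorithm and Analysis for Linear Markov Games

### 4.1 Random Prefixes

Fix integers $L$ and $M$, and let $T=M^L$. The dealer draws a hidden string $t\in[M]^L$ uniformly, and independent uniform lengths $\ell_1,\dots,\ell_m\in[L]$. Player $i$ receives the prefix $t_{1:\ell_i}$.

To learn what to play on each prefix, we use the following full-information oracle.

**Protocol 1 (Dagan et al., 2024; Peng and Rubinstein, 2024).** Rounds are indexed by $t\in[M]^L$ in lexicographic order. Round $t$ reveals a reward vector $g^t$ with entries in $[0,1]$. For a string $u$, let $\bar g^u$ be the average of $g^t$ over all $t$ extending $u$.

- Every string $u$ of length less than $L$ owns an $M$-round instance of Hedge. In its $j$-th round this instance plays $p^{uj}$, and it receives $\bar g^{uj}$ once all rounds extending $uj$ are over.
- In round $t$, the protocol plays $p_t=\frac1L\sum_{\ell=1}^Lp^{t_{1:\ell}}$.

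The protocol competes with a deviator who sees a random prefix (Lemma 1).

### 4.2 Algorithm

We place this oracle in the policy replay scheme of Cui et al. (2023).

**Algorithm 1 (Policy Replay with Random Prefixes).** For $k=1,\dots,K$, set $\overline V_{H+1,i}=0$ and do the following for $h=H,\dots,1$.

1. Each player starts a copy of Protocol 1 at every state.
2. For each $t\in[M]^L$ in order, let $\pi^t_{h,i}(\cdot\mid s)$ be the play of player $i$'s copy at $s$. For each player $i$ in turn:
   - For each $j<k$, run $N$ fresh episodes. Everyone follows $\sigma^j$ before step $h$. At step $h$, player $i$ follows $\sigma^j$, and the others draw independently from $\pi^t_{h,-i}$.
   - Regress $r_{h,i}+\overline V_{h+1,i}(s_{h+1})$ on $\phi_i(s_h,a_{h,i})$ with ridge parameter $\lambda$. Let $\widehat\theta$ be the estimate and $\widehat\Sigma$ the regularized Gram matrix.
   - Set $\overline Q^t_{h,i}=\operatorname{proj}_{[0,H]}\big(\langle\phi_i,\widehat\theta\rangle+\beta\|\phi_i\|_{\widehat\Sigma^{-1}}\big)$. The round-$t$ reward vector at state $s$ is $\overline Q^t_{h,i}(s,\cdot)/H$.
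3. Let $\sigma^k_{h,i}(\cdot\mid s,u)$ be the distribution $p^u$ of player $i$'s copy at $s$, and set
$$\overline V_{h,i}(s)=\min\Big\{H+1-h,\ \operatorname{avg}_t\big\langle\pi^t_{h,i}(\cdot\mid s),\overline Q^t_{h,i}(s,\cdot)\big\rangle+\frac{2H}L\Big\}.$$

Output $\sigma^k$ for a uniformly random $k\in[K]$.

### 4.3 Decentralized Implementation

Each player uses only the states and their own features, seeds, actions and rewards. The schedule is deterministic, so no messages are needed. One shared random number selects the output index. The copies of Protocol 1 need not be stored, since they can be recomputed at any state from the regression outputs.

### 4.4 Guarantees

**Theorem 1.** *Let $L=\lceil4H^2/\epsilon\rceil$, $M=\lceil L^2\log A\rceil$ and $T=M^L$. Suppose the game is independent linear for a set containing the product policies $\pi^t$ that Algorithm 1 generates. With probability at least $1-\delta$, the algorithm outputs an $\epsilon$-approximate seeded equilibrium. The seeds have length $O(\log T)=\widetilde O(H^2/\epsilon)$, and the number of episodes is*
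$$\widetilde O\big(T\,m^3H^7d^3\epsilon^{-2}\delta^{-2}\big).$$

The remaining parameters and the proof are in Appendix A.

## 5 Lower Bound for Short Seeds

One might hope that a better seed distribution removes the factor $T$. Our main theorem shows that an exponential factor remains, even if only the average player has to be satisfied.

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following holds. Let $\alpha=\epsilon/H\le1/64$, and fix any seed distribution whose length satisfies*
$$m\ge C\alpha^{-10}(b+\log m).$$
*Let $n\ge1$ and $A$ be given by either*

*(a) $n=\lfloor1/(64\alpha)\rfloor$ and $A=(n+1)\lceil8\alpha^{-3}\rceil^2$, or*

*(b) $n=\lfloor c\alpha^{-1/4}\rfloor$ and $A=2$.*

*For every algorithm that uses at most $2^n/H-1$ episodes, there is a Markov game with one state and $A$ actions per player on which its output $\sigma$ satisfies*
$$\Pr\Big[\frac1m\sum_i\mathrm{SeedGap}_i(\sigma)\le\epsilon\Big]<0.01.$$
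*The algorithm may control all players and observe all rewards.*

In these games an ordinary Markov CE can be learned from $\mathrm{poly}(H/\epsilon,\log m)$ episodes (Cui et al., 2023, Theorem 5).

Take $H=1$ and let $m$ be a sufficiently large polynomial in $1/\epsilon$. Theorems 1 and 2(a) then identify the sample complexity as $2^{\widetilde\Theta(1/\epsilon)}$. This holds for every seed budget from the length used in Theorem 1 up to order $m\epsilon^{10}$.

Substituting $\epsilon=m^{-\kappa/11}$ into part (b) gives the return of the curse of multiagents.

**Corollary 1.** *Fix $\kappa\in(0,1)$. With any seeds of length at most $m^{1-\kappa}$, learning an $m^{-\kappa/11}$-approximate seeded equilibrium of a two-action normal-form game takes $2^{\Omega(m^{\kappa/44})}$ samples.*

The proof of Theorem 2 is in Appendix B.

## 6 Universal Seeds of Polynomial Length

Example 2 shows that a lower bound must restrict the seed length somehow. In fact, for fixed $A$, $H$ and $\epsilon$, polynomial length is already enough to match a mediator.

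**Theorem 3.** *For all $A,H,\epsilon$ there is a constant $C=C(A,H,\epsilon)$ with the following property. For every $m$ there is a seed distribution, with at most $m^C$ public and private bits per player, such that for every Markov game and every Markov joint policy $\pi$, some seeded policy $\sigma$ satisfies*
$$|V^\sigma_{1,i}(s_1)-V^\pi_{1,i}(s_1)|\le\epsilon,\qquad\mathrm{SeedGap}_i(\sigma)\le\mathrm{CEGap}_i(\pi)+\epsilon\qquad\text{for all }i.$$
*The policy $\sigma$ is computed from $\pi$ alone.*

Every sample complexity bound for Markov CE therefore transfers to seeded equilibria with these seeds.

The theorem also limits how far Theorem 2 can be extended. For $H=1$, no-swap-regret bandit learners reach average CE gap $\epsilon$ with constant probability in $\mathrm{poly}(A/\epsilon)$ episodes, whatever $m$ is. So Theorem 2 cannot hold for all seeds of length polynomial in $m$.

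Theorem 3 is an existence result. Our exponent $C$ is doubly exponential in a polynomial of $AH/\epsilon$, and every player must know the whole joint policy $\pi$. The proof is in Appendix C.

## 7 Conclusion

Short private seeds can replace the mediator in independent linear Markov games, but the cost is exponential in $H/\epsilon$. We leave three problems open.

1. **Fully polynomial seeds.** Can the seed length and the sample complexity both be polynomial in $m$, $A$, $H$ and $1/\epsilon$? Neither Theorem 2 nor Theorem 3 decides this.
2. **Sharp exponents.** Our exponents differ by a factor of $H$, and they do not match for two actions. We also do not know the shortest seeds that suffice at a fixed accuracy.
3. **Misspecification.** Theorem 1 assumes exact linearity. It would be useful to extend it to the agnostic model of Cui et al. (2023).

## Appendix A: Proofs for Section 4

Notation introduced in an appendix is local to it. The standard facts T1–T6 are stated in Appendix D.

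For a large absolute constant $C_0$, set

- $\iota=C_0\log\big(2mHdT/(\epsilon\delta)\big)$, $\lambda=\iota$ and $\beta=3H\sqrt{d\iota}$;
- $N=\lceil36\beta^2H^2\epsilon^{-2}\rceil$ and $K=\lceil2mHd\iota/\delta\rceil$.

With $\delta'=\delta/(4KHTm)$, these choices give $\log_2(1+NK)\le\iota$ and $72\log(2d/\delta')\le\iota$.

**Lemma 1.** *For any reward vectors, Protocol 1 satisfies*
$$\frac1L\sum_{\ell=1}^L\operatorname{avg}_{u\in[M]^\ell}\max_a\bar g^u(a)\le\operatorname{avg}_t\langle p_t,g^t\rangle+\frac2L.$$

*Proof.* Let $X_\ell=\operatorname{avg}_{u\in[M]^\ell}\max_a\bar g^u(a)$ and $Y_\ell=\operatorname{avg}_{u\in[M]^\ell}\langle p^u,\bar g^u\rangle$. Then $\operatorname{avg}_t\langle p_t,g^t\rangle=\frac1L\sum_\ell Y_\ell$.

Apply T1 to each instance owned by a string of length $\ell-1$, and average. Since $M\ge L^2\log A$, this gives $Y_\ell\ge X_{\ell-1}-1/L$. Hence $\sum_\ell(X_\ell-Y_\ell)\le X_L-X_0+1\le2$. ∎

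### A.1 Concentration

Let $\Sigma^k_{h,i}=\lambda I+N\sum_{j<k}\mathbb E_{\sigma^j}[\phi_i\phi_i^\top]$, with $\phi_i$ evaluated at $(s_h,a_{h,i})$. Within round $k$, write $Q^t_{h,i}=Q_{h,i}^{\pi^t_{-i},\overline V_{h+1,i}}$.

**Lemma 2.** *With probability at least $1-\delta/2$, for all $k,h,t,i$ and at all $(s,a_i)$,*
$$Q^t_{h,i}\le\overline Q^t_{h,i}\le Q^t_{h,i}+3\beta\|\phi_i\|_{(\Sigma^k_{h,i})^{-1}}.$$

*Proof.* Condition on everything before a given dataset is collected. Its samples are independent, and $\mathbb E\widehat\Sigma=\Sigma^k_{h,i}$. Its labels lie in $[0,H]$ and have conditional mean $Q^t_{h,i}=\langle\phi_i,\theta\rangle$.

By T2 and T3, with probability at least $1-2\delta'$ we have $\|\widehat\theta-\theta\|_{\widehat\Sigma}\le\beta$ and $\widehat\Sigma^{-1}\preceq\frac32(\Sigma^k_{h,i})^{-1}$. Cauchy–Schwarz gives the claim before clipping. Clipping preserves it because $Q^t_{h,i}\in[0,H]$. Take a union bound over the $KHTm$ datasets. ∎

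### A.2 Proof of Theorem 1

**Lemma 3.** *On the event of Lemma 2,*
$$\mathrm{SeedGap}_i(\sigma^k)\le\frac{2H^2}L+3\beta\sum_h\mathbb E_{\sigma^k}\|\phi_i(s_h,a_{h,i})\|_{(\Sigma^k_{h,i})^{-1}}.$$

*Proof.* Given the hidden string $t$, the actions under $\sigma^k$ are independent with laws $\pi^t_{h,j}$. Given player $i$'s prefix $u$, the string $t$ is uniform among the extensions of $u$.

We show $V^\dagger_{h,i}\le\overline V_{h,i}$ by backward induction. By (1), the induction hypothesis and Lemma 2,
$$V^\dagger_{h,i}(s)\le\mathbb E_u\max_a\ \operatorname{avg}_{t\text{ extends }u}\overline Q^t_{h,i}(s,a).$$
By Lemma 1, this is at most $\operatorname{avg}_t\langle\pi^t_{h,i}(\cdot\mid s),\overline Q^t_{h,i}(s,\cdot)\rangle+2H/L$. Also $V^\dagger_{h,i}\le H+1-h$, which completes the induction.

In the other direction, Lemma 2 gives
$$\overline V_{h,i}(s)\le\mathbb E_{\sigma^k}\Big[r_{h,i}+\overline V_{h+1,i}(s_{h+1})+3\beta\|\phi_i\|_{(\Sigma^k_{h,i})^{-1}}\,\Big|\,s_h=s\Big]+\frac{2H}L.$$
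Unroll this over $h$ and subtract $V^{\sigma^k}_{1,i}(s_1)$. ∎

*Proof of Theorem 1.* Call round $k$ bad if $N\,\mathbb E_{\sigma^k}\|\phi_i\|^2_{(\Sigma^k_{h,i})^{-1}}>1$ for some $(h,i)$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, such a round at least doubles $\det\Sigma^k_{h,i}$.

Each determinant grows by a factor of at most $(1+NK)^d$ overall. So there are at most $mHd\iota\le\delta K/2$ bad rounds.

In any other round, Lemma 3 and Jensen's inequality bound every gap by $2H^2/L+3\beta H/\sqrt N\le\epsilon$. The total failure probability is at most $\delta$, and the algorithm uses at most $K^2HTmN$ episodes. ∎

## Appendix B: Proofs for Section 5

We construct a one-step game and repeat it $H$ times.

### B.1 Splitting the Players into Groups

Condition on $\omega_0$, and consider the $L^2$ space of functions of all the private seeds. The map $P_if=\mathbb E[f\mid z_i]$ is an orthogonal projection of rank at most $2^b$. For a set $I$ of players, let $P_I=\operatorname{avg}_{i\in I}P_i$.

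The next lemma is in the spirit of the lower bound for two-query locally decodable codes (Kerenidis and de Wolf, 2004).

**Lemma 4.** *Let $\zeta\in(0,1)$, and suppose $J=\lfloor m/G\rfloor\ge8\zeta^{-2}\log(2^{b+1}m^2/\zeta)$. Put $\bar P=P_{[GJ]}$. The players in $[GJ]$ can be split into $G$ groups of size $J$ so that*
$$\mathbb E_{\omega_0}\max_{\text{groups }I}\|P_I-\bar P\|\le2\zeta.$$

*Proof.* Arrange the players in $J$ rows of length $G$. Permute each row uniformly and independently, and take the columns as groups.

Fix $\omega_0$ and a column $I$. Then $J(P_I-\bar P)$ is a sum of $J$ independent terms, each a projection minus the average projection of its row. These terms are self-adjoint, have mean zero and have norm at most one. They act on the sum of the ranges of the $P_i$, which has dimension at most $m2^b$, and vanish on its orthogonal complement.

By T4 and a union bound, the maximum exceeds $\zeta$ with probability at most $\zeta$. It never exceeds one, so its expectation is at most $2\zeta$. Average over $\omega_0$ and fix a split that is no worse than this average. ∎

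Only the players in $[GJ]$ are *active*. The others have zero reward and no influence. At least half of the players are active, and $\operatorname{avg}_i$ will range over them.

In both constructions below, the hypothesis of Theorem 2 implies that of Lemma 4, and also $1/J\le\alpha/4$.

### B.2 A Hidden Path

Like many query lower bounds (e.g., Hart and Nisan, 2018), both games hide a long path. They have parameters $K,B,\theta$ with $\theta K\ge64n$.

Each *position* $q\in[2^n]$ has $K$ *passwords* $g_1(q),\dots,g_K(q)\in[B]$. These are drawn uniformly and independently when the game is chosen.

In each play, the game draws a fresh *committee* $\mathcal C$, consisting of one independent uniform member of each group. The committee's actions determine whether an index $k\in[K]$ *supports* a position $q$. A position is *popular* if at least $\theta K$ indices support it. The *target* $\tau$ is the largest popular position, or $0$ if there is none.

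Both games will have the following properties.

- **(P1)** For a fixed joint action and committee, whether $k$ supports $q$ depends only on $g_k(q)$. Over random passwords, the expected number of indices supporting $q$ is at most $\theta K/8$.
- **(P2)** Given the joint action and the target $\tau$, the rewards depend only on passwords of positions at most $\tau+1$.

**Lemma 5.** *In any $2^n$ adaptively chosen plays, the probability that some target equals $2^n$ is at most $2^{-62n}$.*

*Proof.* Consider a modified process in which play $j$ treats all positions $q\ge j$ as unpopular. By (P2) and induction, the joint action and committee of play $j$ are independent of the passwords of those positions.

By (P1) and T5, each such position would have been popular with probability at most $2^{-\theta K}\le2^{-64n}$. The two processes agree unless one of these at most $4^n$ events occurs. The modified process never has target $2^n$. ∎

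**Dyadic intervals.** For $0\le\ell\le n$, the intervals of *depth* $\ell$ split $\{0,\dots,2^n-1\}$ into $2^\ell$ equal consecutive pieces. If $u$ has depth less than $n$, let $q(u)$ be the first element of its right half. For a singleton $u=\{\tau\}$, let $q(u)=\tau+1$.

For $\tau<2^n$, define the revealed and future positions
$$R(\tau)=\{q(u):u\ni\tau,\ q(u)\le\tau+1\},\qquad F(\tau)=\{q(u):u\ni\tau,\ q(u)>\tau\}\cup\{2^n\}.$$
Set $R(2^n)=\{2^n\}$. Then $|R(\tau)|\le2n$ and $|F(\tau)|\le3n$. When $\tau$ is the target, every position in $F(\tau)$ is unpopular.

In the next two subsections the passwords are fixed. We consider a one-step seeded policy with $\operatorname{avg}_i\mathrm{SeedGap}_i\le2\alpha$, and prove that
$$\rho:=\Pr[\tau<2^n]\le\tfrac12.\tag{2}$$
When a player deviates, we keep the seeds, the committee and the other players' actions fixed. The target is then unchanged unless that player is on the committee, which has probability $1/J$.

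### B.3 The Game for Part (a)

Set $\theta=\alpha^3$, $B=\lceil8/\theta\rceil$ and $K=\lceil\alpha^{-4}\rceil$. Apply Lemma 4 with $G=K$ and $\zeta=\theta$, and let $k(i)$ be the group of player $i$.

Fix *labels* $e_k(u)\in[B]$ for the dyadic intervals, such that two distinct intervals have the same label for at most $\theta K$ indices $k$. Random labels have this property with positive probability, by T5 and a union bound over at most $4^{n+1}$ pairs.

**Actions.** An action is a triple $(\ell,x,y)\in\{0,\dots,n\}\times[B]^2$. A player in group $k$ *names* position $q$ if $y=g_k(q)$. Index $k$ supports $q$ if its committee member names $q$.

**Rewards.** If $\tau=2^n$, all rewards are zero. Otherwise, let $u$ be the interval of depth $\ell$ containing $\tau$. The player *wins* if $x=e_k(u)$ and at least one of the following holds:

- $\ell<n$ and $\tau$ lies in the left half of $u$;
- the player names $q(u)$.

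A winner receives $\frac12+\frac\ell{2n}$, and everyone else receives zero. Properties (P1) and (P2) hold. Moreover, the action
$$a(u)=\big(\operatorname{depth}(u),\,e_k(u),\,g_k(q(u))\big)$$
wins whenever $\tau\in u$.

The next lemma is where game independence is used. It says that a player who can predict the label of the target's interval can also predict the interval itself. Let $p_i(u)=\Pr[\tau\in u\mid z_i]$, and define
$$c^\ell_{i,k}=\sum_{\substack{u\ne u'\text{ of depth }\ell\\ e_k(u)=e_k(u')}}p_i(u)\,p_i(u').$$

**Lemma 6.** *For each $\ell$, we have $\operatorname{avg}_i\mathbb E\,c^\ell_{i,k(i)}\le5\theta$.*

*Proof.* Condition on $\omega_0$. For $u$ of depth $\ell$, let $f_u=\Pr[\tau\in u\mid\text{all seeds}]$, and let $f_{k,x}=\sum_{u:e_k(u)=x}f_u$. Define a linear functional on operators by
$$\Lambda_k(X)=\sum_x\langle f_{k,x},Xf_{k,x}\rangle-\sum_u\langle f_u,Xf_u\rangle.$$
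Since $P_i$ is an orthogonal projection and $P_if_u=p_i(u)$, we have $\mathbb E\,c^\ell_{i,k}=\Lambda_k(P_i)$. Each of the two families of functions is nonnegative with sum at most one, so $|\Lambda_k(X)|\le2\|X\|$. Writing $I_k$ for group $k$,
$$\operatorname{avg}_i\Lambda_{k(i)}(P_i)=\operatorname{avg}_k\Lambda_k(P_{I_k})\le\operatorname{avg}_k\Lambda_k(\bar P)+2\max_k\|P_{I_k}-\bar P\|.$$
The first term equals $\operatorname{avg}_i\mathbb E\operatorname{avg}_kc^\ell_{i,k}$, which is at most $\theta$ by the choice of labels. By Lemma 4, the second has expectation at most $4\theta$ over $\omega_0$. ∎

**Lemma 7.** *Inequality (2) holds in this game.*

*Proof.* Let $W_i$ be the event that player $i$ wins, and let $w=\operatorname{avg}_i\Pr[W_i]$. We use two deviations.

*First deviation.* Always play $a(u)$ for the interval of depth zero. This earns at least $\frac12(\rho-1/J)$, while the original policy earns at most $\Pr[W_i]$. Therefore
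$$w\ge\rho/2-3\alpha.\tag{3}$$

*Second deviation.* Draw the prescribed action $a_i=(\ell,x,y)$. Keep it if $\ell=n$, or if no interval of depth $\ell$ has label $x$. Otherwise let $u^*$ maximize $p_i(u)$ among those intervals. Let $v$ be the right half of $u^*$ if the action names $q(u^*)$, and the left half otherwise. Play $a(v)$.

Define three exceptional events under the original policy:

- $E_1$: player $i$ is on the committee.
- $E_2$: player $i$ is not on the committee, $\ell<n$, and $\tau$ lies in an interval $u\ne u^*$ of depth $\ell$ with label $x$.
- $E_3$: $\tau<2^n$ and player $i$ names a position in $F(\tau)$.

Suppose the player wins and none of these occurs. Then $\ell<n$, because winning at depth $n$ requires naming $\tau+1\in F(\tau)$. Hence $\tau\in u^*$.

If the player names $q(u^*)$, the absence of $E_3$ puts $\tau$ in the right half of $u^*$. If not, the winning rule puts $\tau$ in the left half. In both cases $\tau\in v$, so the deviation gains $1/(2n)$.

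The deviation loses nothing outside $W_i$, and it never loses more than one. Thus
$$2\alpha\ge\frac w{2n}-2\operatorname{avg}_i\Pr[E_1\cup E_2\cup E_3].\tag{4}$$

*Bounding the exceptional events.* First, $\Pr[E_1]=1/J\le\alpha/4$.

For $E_2$, the event $\{\tau\in u,\ i\notin\mathcal C\}$ is conditionally independent of $a_i$ given $z_i$. Hence $\Pr[E_2\mid z_i,a_i]\le r$, where $r$ is the total $p_i$-mass of the intervals $u\ne u^*$ of depth $\ell$ with label $x$. Put $s=r+p_i(u^*)$. By the maximality of $u^*$,
$$c^\ell_{i,k(i)}\ge s^2-p_i(u^*)s=rs\ge r^2.$$
Sum over the $n$ possible depths, then apply Jensen's inequality and Lemma 6. This gives
$$\operatorname{avg}_i\Pr[E_2]\le\sqrt{5n\theta}\le\alpha/3.$$

For $E_3$, condition on the joint action. By T5, a position named by at least a $2\theta$ fraction of the active players is unpopular with probability at most $e^{-\theta K/4}\le e^{-1/(4\alpha)}$. If all such positions are popular, at most a $2\theta|F(\tau)|$ fraction of players name a position in $F(\tau)$. Therefore
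$$\operatorname{avg}_i\Pr[E_3]\le6n\theta+2^ne^{-1/(4\alpha)}\le\alpha/4.$$

The three bounds sum to at most $\alpha$, so (4) gives $w\le8n\alpha\le1/8$. By (3), $\rho\le1/4+6\alpha<1/2$. ∎

### B.4 The Game for Part (b)

In this game the players jointly form a hashed dyadic sketch, similar to that of Cormode and Muthukrishnan (2005).

Set $\theta=1/(200n)$, $K=64n/\theta$ and $B=400n/\theta^2$. Apply Lemma 4 with $\zeta=\alpha$ and $G=KB=O(n^5)$. Index the groups by $(k,x)\in[K]\times[B]$.

**Actions.** A player either raises a flag ($a_i=1$) or does not ($a_i=0$). The committee is *quiet* if at most a $\theta/8$ fraction of its members raise flags. Index $k$ supports $q$ if the committee is quiet and its member from group $(k,g_k(q))$ raises a flag.

**Rewards.** A player in group $(k,x)$ receives $\theta$ if $a_i=0$. If $a_i=1$, the player receives
$$X_{k,x}=\mathbf 1\{x=g_k(q)\text{ for some }q\in R(\tau)\}.$$
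Properties (P1) and (P2) hold.

**Lemma 8.** *If $c$ is small enough, inequality (2) holds in this game.*

*Proof.* For player $i$ in group $(k,x)$, put $p_i=\mathbb E[X_{k,x}\mid z_i]$ and
$$d_i=\max(p_i,\theta)-a_ip_i-(1-a_i)\theta\ge0.$$
The player earns at most $\mathbb E[a_ip_i+(1-a_i)\theta]+1/J$, because $X_{k,x}\mathbf 1\{i\notin\mathcal C\}$ is conditionally independent of $a_i$ given $z_i$. Raising a flag exactly when $p_i>\theta$ earns at least $\mathbb E\max(p_i,\theta)-1/J$. Hence
$$\operatorname{avg}_i\mathbb E\,d_i\le2\alpha+2/J\le3\alpha.$$
Checking both values of $a_i$ gives
$$p_i\le\theta+a_i+d_i,\qquad\theta a_i\le p_i+d_i.\tag{5}$$

*The committee is usually quiet.* We have $\operatorname{avg}_xX_{k,x}\le2n/B$. The second inequality in (5) and Markov's inequality give
$$\Pr[\text{not quiet}]\le8\theta^{-2}(2n/B+3\alpha).\tag{6}$$

*Flags bound the average belief.* Let $v_{k,x}$ be the fraction of group $I=I_{k,x}$ that raises a flag, and let $f_{k,x}=\mathbb E[X_{k,x}\mid\text{all seeds}]$. The first inequality in (5) gives
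$$\bar Pf_{k,x}\le\theta+v_{k,x}+\Delta_{k,x},\qquad\Delta_{k,x}:=\operatorname{avg}_{i\in I}d_i+|(\bar P-P_I)f_{k,x}|.\tag{7}$$
By Lemma 4, $\operatorname{avg}_{k,x}\mathbb E\Delta_{k,x}\le5\alpha$.

Now condition on the joint action and apply T5 to the committee. Outside an event of probability $2^ne^{-16n}$, a quiet committee implies
$$\operatorname{avg}_kv_{k,g_k(q)}\le2\theta\quad\text{for every }q>\tau.\tag{8}$$

*Resampling the target.* Choose a uniform active player $j$, and draw $\tau'$ independently from the law of $\tau$ given $z_j$. The pair $(\tau,\tau')$ is exchangeable, so
$$\Pr[\tau<2^n,\ \tau'\ge\tau]\ge\rho/2.$$
On this event $F(\tau)\cap R(\tau')$ is nonempty. It contains $2^n$ if $\tau'=2^n$. Otherwise it contains $q(u)$ for the smallest dyadic interval $u$ containing both targets.

Given the original play, the probability that $q\in R(\tau')$ is at most $\bar Pf_{k,g_k(q)}$ for every $k$. Average over $k$ and use (7). When (8) holds and $q\in F(\tau)$, this probability is at most $3\theta+\operatorname{avg}_k\sum_x\Delta_{k,x}$.

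Summing over $F(\tau)$ and including (6), we obtain
$$\frac\rho2\le8\theta^{-2}\Big(\frac{2n}B+3\alpha\Big)+2^ne^{-16n}+3n(3\theta+5B\alpha)\le0.09+O(n^4\alpha).$$
Since $n^4\alpha\le c^4$, this is below $1/4$ for small $c$. ∎

### B.5 Proof of Theorem 2

Use the same one-step game at all $H$ steps of a single-state Markov game. By (1), each player's seed gap is the sum of their $H$ one-step gaps.

If the average gap over all players is at most $\epsilon$, some step has average gap at most $2\alpha$ over the active players. By (2), an episode of the output policy then reaches target $2^n$ with probability at least $1/2$.

Run the algorithm, followed by one episode of its output. This makes at most $2^n$ plays. By Lemma 5, the algorithm succeeds with probability at most $2\cdot2^{-62n}<0.01$, averaged over the passwords. Some fixed choice of passwords satisfies the same bound. ∎

## Appendix C: Proofs for Section 6

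Set $\eta=\epsilon/(5H^2)$, $T=\lceil A^4/\eta^2\rceil$, $p=\lceil\log_2T!\rceil$ and $R=\lceil2^p\log(1/\eta)\rceil$. Let $\mathfrak S$ be the symmetric group on $[T]$, and let $\mathcal X=(\{0,1\}^p)^R$.

The players will publicly sample $T$ joint actions and then play the one at a hidden index. Each player sees this index through a secret permutation that preserves their own action. The difficulty is that the dealer does not know which permutations will be needed.

### C.1 Emulating Permutations in a Nilpotent Group

Let $W$ consist of all maps of $\mathcal X$ of the form
$$(x_j)_{j\le R}\mapsto\big(x_j\oplus\Delta_j(x_1,\dots,x_{j-1})\big)_{j\le R},$$
where the functions $\Delta_j$ are arbitrary. These maps form a group whose order is a power of two, so $W$ is nilpotent by T6.

Fix a surjection $\chi:\{0,1\}^p\to\mathfrak S$ with $\chi(0)=\mathrm{id}$, and a right inverse $\chi^-$ with $\chi^-(\mathrm{id})=0$. Define $w(x)=\chi(x_1)\cdots\chi(x_R)$.

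**Lemma 9.** *For every $g\in\mathfrak S$ there is $\Theta_g\in W$ such that $w(\Theta_gx)=g\,w(x)$ whenever some block of $x$ is zero.*

*Proof.* Start with $D_1=g$, and define $x'=\Theta_gx$ by
$$x'_j=x_j\oplus\chi^-(D_j),\qquad D_{j+1}=\chi(x'_j)^{-1}D_j\,\chi(x_j).$$
Since $D_j$ depends only on earlier blocks, $\Theta_g\in W$.

If $x_j=0$, then $\chi(x'_j)=D_j$, so $D_{j+1}=\mathrm{id}$. If $D_j=\mathrm{id}$, then $x'_j=x_j$, so again $D_{j+1}=\mathrm{id}$. A zero block therefore forces $D_{R+1}=w(x')^{-1}g\,w(x)$ to be the identity. ∎

**Lemma 10.** *There is a finite group $\Gamma$, generated by elements $\gamma_{i,j}$ for $(i,j)\in[m]\times[T!]$, such that every assignment of elements of $W$ to these generators extends to a homomorphism $\Gamma\to W$. Moreover, $\log_2|\Gamma|\le m^{C'}$, where $C'$ depends only on $A$ and $\eta$.*

*Proof.* Take the direct product of one copy of $W$ for each assignment. Let $\gamma_{i,j}$ be the element whose coordinate at each assignment is the value assigned to $(i,j)$. Let $\Gamma$ be the subgroup these elements generate. The coordinate projections are the required homomorphisms.

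Let $\nu$ be the nilpotency class of $W$, and let $r=m\,T!$. The group $\Gamma$ has class at most $\nu$ and exponent dividing $|W|$. By T6, $|\Gamma|\le|W|^{r+r^2+\dots+r^\nu}$. Neither $W$ nor $\nu$ depends on $m$. ∎

### C.2 The Seeds

The public seed consists of three independent uniform parts:

- $T$ strings of $\lceil\log_2(A^m/\eta)\rceil$ bits;
- a point $x^0\in\mathcal X$;
- an index $t^0\in[T]$.

The dealer also draws hidden independent uniform elements $Z\in\Gamma$ and $J_1,\dots,J_m\in[T!]$. The private seeds are
$$\omega_i=\gamma_{i,J_i}Z.$$
Multiplication by $Z$ is a group mask, as in Kilian (1988). It makes $z_i$ independent of $J_i$.

**Lemma 11.** *For every distribution $\mu$ over joint actions there are maps $\sigma_i$ from seeds to actions such that:*

1. *the resulting joint action has law within $2\eta$ of $\mu$ in total variation;*
2. *for every $i$, every $[0,1]$-valued function $Q$ of the joint action, and every map $\sigma'_i$,*
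$$\mathbb E\,Q\big(\sigma'_i(z_i),(\sigma_j(z_j))_{j\ne i}\big)\le\max_{\psi:\mathcal A_i\to\mathcal A_i}\mathbb E_{\mathbf a\sim\mu}Q(\psi(a_i),a_{-i})+3\eta.$$

*Proof.* Use the public strings to draw independent joint actions $\mathbf a^1,\dots,\mathbf a^T$ from a rounding $\tilde\mu$ of $\mu$, at total variation distance at most $\eta$.

Let $G_i$ be the subgroup of permutations $g\in\mathfrak S$ with $a_i^{g(s)}=a_i^s$ for all $s$. Its order divides $T!$, so there is a list $g_{i,1},\dots,g_{i,T!}$ containing each element of $G_i$ equally often. By Lemma 10, there is a homomorphism $\varphi:\Gamma\to W$ with $\varphi(\gamma_{i,j})=\Theta_{g_{i,j}}$. All of this is determined by $\mu$ and the public strings.

Player $i$ computes
$$t_i=w\big(\varphi(\omega_i)x^0\big)(t^0)$$
and plays $a_i^{t_i}$.

*The joint action.* Put $x=\varphi(Z)x^0$ and $t=w(x)(t^0)$. The point $x$ is uniform, so the event $\mathcal E$ that it has a zero block has probability at least $1-(1-2^{-p})^R\ge1-\eta$.

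On $\mathcal E$, Lemma 9 gives $t_i=g_{i,J_i}(t)$ for all players simultaneously. They therefore play $\mathbf a^t$. Because $t^0$ is uniform, $t$ is uniform and independent of the sampled actions. Thus $\mathbf a^t\sim\tilde\mu$, which proves the first claim.

*A deviation.* Let $\tilde t=g_{i,J_i}^{-1}(t_i)$, which equals $t$ on $\mathcal E$. Given $z_i$, the index $t_i$ is fixed and $J_i$ is uniform. Hence $\tilde t$ is uniform on the $G_i$-orbit of $t_i$, which is $\{s:a_i^s=a_i^{t_i}\}$. Also, $t_i$ is uniform given the sampled actions.

The deviation therefore earns at most
$$\eta+\mathbb E\sum_{a\in\mathcal A_i}\max_{a'\in\mathcal A_i}\frac1T\sum_{s=1}^T\mathbf 1\{a_i^s=a\}\,Q(a',a^s_{-i}).$$
Each of the at most $A^2$ empirical means differs from its expectation by at most $T^{-1/2}$ on average. Replacing them by their expectations costs at most $\eta$, and turns the sum into $\max_\psi\mathbb E_{\tilde\mu}Q(\psi(a_i),a_{-i})$. Replacing $\tilde\mu$ by $\mu$ costs at most another $\eta$. ∎

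### C.3 Proof of Theorem 3

The length bound follows from Lemma 10 and the size of the public seed. At step $h$ and state $s$, apply Lemma 11 to $\mu=\pi_h(\cdot\mid s)$. Its first claim and backward induction give
$$|V^\sigma_{h,i}-V^\pi_{h,i}|\le2\eta H(H+1-h).$$

Let $U_{h,i}(s)=\max_{\psi_i}V_{h,i}^{\psi_i\diamond\pi}(s)$, and let $Q_{h,i}(s,\mathbf a)=\mathbb E[r_{h,i}+U_{h+1,i}(s_{h+1})\mid s,\mathbf a]$. Dynamic programming gives
$$U_{h,i}(s)=\max_\psi\mathbb E_{\mathbf a\sim\pi_h(\cdot\mid s)}Q_{h,i}(s,\psi(a_i),a_{-i}).$$
Apply the second claim to $Q_{h,i}(s,\cdot)/H$. Together with (1), backward induction yields
$$V^\dagger_{h,i}\le U_{h,i}+3\eta H(H+1-h).$$
Hence $\mathrm{SeedGap}_i(\sigma)\le\mathrm{CEGap}_i(\pi)+5\eta H^2=\mathrm{CEGap}_i(\pi)+\epsilon$. ∎

## Appendix D: Technical Tools

**T1 (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** With at most $A$ actions, $M$ rounds and rewards in $[0,1]$, suitably tuned Hedge has regret at most $\sqrt{M\log A/2}$.

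**T2 (Abbasi-Yadkori et al., 2011, Theorem 2).** Let $(x_j,y_j)_{j\le n}$ be independent, with $x_j\in\mathbb R^d$, $\|x_j\|\le1$, $y_j\in[0,H]$ and $\mathbb E[y_j\mid x_j]=\langle x_j,\theta\rangle$. For $\lambda\ge1$, put $\widehat\Sigma=\lambda I+\sum_jx_jx_j^\top$ and $\widehat\theta=\widehat\Sigma^{-1}\sum_jx_jy_j$. With probability at least $1-\delta'$,
$$\|\widehat\theta-\theta\|_{\widehat\Sigma}\le H\sqrt{2\log(1/\delta')+d\log(1+n)}+\sqrt\lambda\,\|\theta\|.$$

**T3 (Zanette and Wainwright, 2022, Proposition 1).** In the setting of T2, if $\lambda\ge72\log(2d/\delta')$, then $\mathbb E\widehat\Sigma\preceq\frac32\widehat\Sigma$ with probability at least $1-\delta'$.

**T4 (Tropp, 2012, Theorem 1.3).** If $X_1,\dots,X_J$ are independent, mean-zero, self-adjoint $D\times D$ matrices of norm at most one, then
$$\Pr\big[\|\operatorname{avg}_jX_j\|\ge\zeta\big]\le2De^{-\zeta^2J/8}.$$

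**T5 (Chernoff bounds).** Let $X$ be a sum of independent Bernoulli variables, with mean $\mu$. Then $\Pr[X\ge s]\le2^{-s}$ for $s\ge6\mu$, and $\Pr[X\le\mu/2]\le e^{-\mu/8}$.

**T6 (Hall, 1959, Chapter 10).** A finite group of prime-power order is nilpotent. In a group with $r$ generators, the $j$-th factor of the lower central series is abelian and is generated by the images of the $r^j$ left-normed commutators of length $j$ in those generators.
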